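\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{hyperref}

\mdfdefinestyle{box}{linecolor=white,backgroundcolor=black!4!white,
  innertopmargin=6pt,innerbottommargin=8pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Kg}{\mathcal{K}}
\newcommand{\Ps}{\mathbb{P}}
\newcommand{\Qs}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Gm}{\mathbf{G}}

\title{Equivariant Maps for Hierarchies by One Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

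\begin{document}
\maketitle

\begin{abstract}
A linear layer that respects the symmetries of a nested structure has two parts: one map applied inside every inner structure, and another applied to their pooled values. Wang, Albooyeh and Ravanbakhsh proved this with Burnside's lemma. It also follows from the classification of the orbits of a wreath product on pairs of points. We give a proof of a few lines that neither counts nor classifies orbits. Subtract from each block of the weight matrix its top-left entry. The subtracted numbers form the outer map, and what remains is the inner map repeated along the diagonal. The number of parameters follows at once. We also show that the transitivity used in the original proof is necessary, and that the same subtraction gives the correct formula without it.
\end{abstract}

\section{Introduction}

Equivariant networks are assembled from linear maps that commute with the symmetries of the data, so the first task for any kind of data is to describe these maps. Consider a set of cyclic sequences. We may reorder the sequences, and we may shift each one by its own amount. In general, an outer group $\Hg$ permutes the inner structures, and a separate copy of an inner group $\Kg$ acts on each of them. These transformations generate the wreath product $\Kg\wr\Hg$.

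The main theorem of Wang, Albooyeh and Ravanbakhsh~\cite[Theorem~4.1]{wang} says that every linear map equivariant to this group has the form
\[
\A\otimes\J+\I\otimes\B ,
\]
where $\A$ is $\Hg$-equivariant, $\B$ is $\Kg$-equivariant and $\J$ is the all-ones matrix. Their proof uses transitivity of both actions, and it also establishes the converse and the number of free parameters.

We prove all three assertions by reading $\A$ and $\B$ directly from the given matrix. The matrix $\A$ records how the first elements of the inner structures interact. The matrix $\B$ records, up to an additive constant, how the elements of the first inner structure interact. Both come from submatrices of an equivariant matrix, so they inherit their equivariance. All that is left is to check one identity, which takes one substitution for the off-diagonal blocks and one for the diagonal blocks.

Section~\ref{sec:related} reviews the earlier proofs, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} gives the proof, and then turns to deeper hierarchies and intransitive actions. None of our proofs relies on a cited result.

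\section{Related Works}\label{sec:related}

The description of equivariant layers by tied weights is developed in~\cite{wood,ravanbakhsh}, and the second of these works treats nested sets. Maron et al.~\cite[Theorem~7]{maron} find the pattern of tied weights for a wreath product whose outer group is symmetric and whose inner group is transitive. For two transitive groups, Wang et al.~\cite{wang} argue by comparing dimensions. They verify equivariance by Kronecker product calculations and compute the dimension of the proposed family. They then show that nothing is missing by averaging a squared trace over all elements of $\Kg\wr\Hg$.

Lim, Oh and Yang~\cite{lim} extend the result to intransitive actions, by an argument modeled on that of~\cite{wang}. Sverdlov, Springer and Dym~\cite{sverdlov} allow any real representation of a finite inner group, with a symmetric outer group; see also~\cite{sverdlov26}. They use irreducible representations and Schur's lemma, separating the vectors fixed by the inner groups from their orthogonal complement.

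\paragraph{Relation to the classical orbit argument.}
In the language of association schemes the theorem is much older. The wreath product of schemes goes back to Weisfeiler~\cite{weisfeiler}, and Song~\cite{song} describes its adjacency matrices; see also~\cite{bailey} for generalized wreath products of groups. This gives the simplest earlier proof that we know, and the one closest to ours. A self-contained account is in Matsumoto and Ogawa~\cite[Theorem~2.12 and the proof of Theorem~3.7]{matsumoto}, who credit~\cite{chen}. As a proof of the present theorem it has three stages:
\begin{enumerate}
\item The indicators of the orbits on pairs of points form a basis of the equivariant maps. This is used for $\Hg$, for $\Kg$ and for $\Kg\wr\Hg$.
\item The orbits of $\Kg\wr\Hg$ on pairs are classified. Any two pairs in a proposed orbit must be carried to one another. For pairs within an inner structure, one aligns the inner structures and then matches the inner pairs. For pairs across inner structures, one matches the outer pairs and then aligns the two endpoints.
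\item The indicator of each orbit is identified with a Kronecker product.
\end{enumerate}
We borrow the two alignments of the second stage, which are where transitivity enters. The subtraction makes the rest unnecessary: there is no orbit basis, no list of orbits, no matching of pairs and no translation back to matrices. The results below are thus not new in substance, and our contribution is the shorter derivation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Group Action}
Let $\Hg$ act on $\Ps=\{1,\dots,P\}$ and let $\Kg$ act on $\Qs=\{1,\dots,Q\}$. We write these actions as $hp$ and $kq$. An action is \emph{transitive} if every point can be sent to $1$ by some group element. We write $\I_N$ and $\J_N$ for the $N\times N$ identity and all-ones matrices, and $\delta_{p,p'}$ for the entries of $\I_P$.

\subsection{Equivariant Linear Maps}
When a group acts on $\{1,\dots,N\}$, each element $g$ has a permutation matrix defined by $\Gm\mathbf e_n=\mathbf e_{gn}$. A matrix $\W\in\R^{N\times N}$ is \emph{equivariant} if it commutes with all these matrices. Written entry by entry, the condition $\Gm^\top\W\Gm=\W$ is
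\begin{equation}\label{eq:def}
\W(gn,gn')=\W(n,n')\qquad\text{for all } g,n,n'.
\end{equation}
Let $H$ and $K$ be the dimensions of the spaces of $\Hg$-equivariant and $\Kg$-equivariant matrices.

\section{Equivariant Map for Wreath Products}\label{sec:main}

\subsection{Imprimitive Action}
An element of $\Kg\wr\Hg$ consists of $h\in\Hg$ and independently chosen $k_1,\dots,k_P\in\Kg$. Its imprimitive action on $\Ps\times\Qs$ is $(p,q)\mapsto(hp,k_{hp}q)$. This is the outer move $(p,q)\mapsto(hp,q)$ followed by the inner move $(p,q)\mapsto(p,k_pq)$, and each of these moves itself belongs to the group.

Cut $\W\in\R^{PQ\times PQ}$ into $Q\times Q$ blocks, so that $\W_{p,p'}(q,q')$ is the entry in row $(p,q)$ and column $(p',q')$. By \eqref{eq:def}, equivariance of $\W$ means that, for all indices and group elements,
\begin{align}
\W_{hp,hp'}(q,q')&=\W_{p,p'}(q,q'), \tag{outer}\label{eq:outer}\\
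\W_{p,p'}(k_pq,k_{p'}q')&=\W_{p,p'}(q,q'). \tag{inner}\label{eq:inner}
\end{align}

\subsection{Equivariant Map}
The following is Theorem~4.1 of~\cite{wang}, together with its converse and its parameter count. Transitivity is used in the proof there, although it is absent from the printed statement. Claim~\ref{claim:sharp} shows that it cannot be omitted.

\begin{mdframed}[style=box]
\begin{theorem}\label{th:main}
Let $\Hg$ and $\Kg$ act transitively. A matrix $\W\in\R^{PQ\times PQ}$ is $\Kg\wr\Hg$-equivariant if and only if
\begin{equation}\label{eq:form}
\W=\A\otimes\J_Q+\I_P\otimes\B,
\quad\text{that is,}\quad
\W_{p,p'}(q,q')=\A(p,p')+\delta_{p,p'}\,\B(q,q'),
\end{equation}
for some $\Hg$-equivariant $\A\in\R^{P\times P}$ and $\Kg$-equivariant $\B\in\R^{Q\times Q}$. These matrices $\W$ form a space of dimension $H+K-1$.
\end{theorem}
\end{mdframed}

\begin{proof}
\emph{Equivariance.} A matrix of the form \eqref{eq:form} satisfies \eqref{eq:outer} because $h$ preserves both $\A$ and $\delta$. It satisfies \eqref{eq:inner} because $\B$ appears only when $p=p'$, and then $k_p=k_{p'}$.

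\medskip\noindent
\emph{Maximality.} Let $\W$ be equivariant, and subtract from each block its top-left entry:
\[
\A(p,p'):=\W_{p,p'}(1,1),\qquad \D_{p,p'}:=\W_{p,p'}-\A(p,p')\,\J_Q .
\]
\begin{itemize}
\item If $p\ne p'$, then for any $q,q'$ we can choose $k_pq=k_{p'}q'=1$ in \eqref{eq:inner}. So $\D_{p,p'}=0$.
\item If $p=p'$, we can choose $hp=1$ in \eqref{eq:outer}. So $\D_{p,p}=\D_{1,1}$.
\end{itemize}
This is \eqref{eq:form} with $\B:=\D_{1,1}$. The matrix $\A$ is equivariant by \eqref{eq:outer} at $q=q'=1$, and $\B$ is equivariant by \eqref{eq:inner} at $p=p'=1$.

\medskip\noindent
\emph{Dimension.} The matrix $\B$ just found has $\B(1,1)=0$. Under this condition $\W$ determines both matrices in \eqref{eq:form}: set $q=q'=1$ to get $\A$, and then $p=p'=1$ to get $\B$. The condition removes exactly one of the $H+K$ dimensions, since the equivariant matrix $\I_Q$ violates it.
\end{proof}

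\begin{example}[Set of Two Cyclic Sequences]
Let $\Hg$ swap two sequences of length three, and let $\Kg$ shift a sequence cyclically. The subtraction reads
\[
\left[\begin{array}{ccc|ccc}
a&b&c&d&d&d\\ c&a&b&d&d&d\\ b&c&a&d&d&d\\ \hline
d&d&d&a&b&c\\ d&d&d&c&a&b\\ d&d&d&b&c&a
\end{array}\right]
=\begin{bmatrix}a&d\\ d&a\end{bmatrix}\otimes\J_3
+\I_2\otimes\begin{bmatrix}0&b-a&c-a\\ c-a&0&b-a\\ b-a&c-a&0\end{bmatrix},
\]
and there are $2+3-1=4$ parameters.
\end{example}

\subsection{Deeper Hierarchies}
Let $\Gg_1,\dots,\Gg_L$ act transitively on sets of sizes $N_1,\dots,N_L$, with $\Gg_1$ outermost. A wreath product of transitive actions is transitive, since we can send $(p,q)$ first to $(1,q)$ and then to $(1,1)$. Theorem~\ref{th:main} therefore applies with $\Hg=\Gg_1$ and $\Kg=\Gg_L\wr\dots\wr\Gg_2$. By induction on $L$, the equivariant maps for the whole hierarchy are exactly
\[
\sum_{\ell=1}^{L}\I_{N_1\cdots N_{\ell-1}}\otimes\A_\ell\otimes\J_{N_{\ell+1}\cdots N_L},
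\qquad\text{where $\A_\ell$ is $\Gg_\ell$-equivariant.}
\]
The number of parameters is the total over the $L$ levels, minus $L-1$.

\subsection{Intransitive Actions}
The proof of maximality uses transitivity of $\Kg$ once, off the diagonal, and transitivity of $\Hg$ once, on the diagonal. Neither use can be avoided.

\begin{mdframed}[style=box]
\begin{claim}\label{claim:sharp}
Suppose that $P,Q\ge2$ and that at least one of the two actions is intransitive. Then some $\Kg\wr\Hg$-equivariant matrix is not of the form \eqref{eq:form}.
\end{claim}
\end{mdframed}

The excluded cases need no hypothesis: take $(\A,\B)=(0,\W)$ if $P=1$, and $(\A,\B)=(\W,0)$ if $Q=1$.

For arbitrary actions, we replace the index $1$ by orbit representatives. Write $\bar p$ and $\bar q$ for the smallest elements in the orbits of $p\in\Ps$ and $q\in\Qs$. The same subtraction then gives the extension due to Lim, Oh and Yang~\cite{lim}, in the following form.

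\begin{mdframed}[style=box]
\begin{theorem}\label{th:general}
Let $\Hg$ have $m$ orbits on $\Ps$, and let $\Kg$ have $n$ orbits on $\Qs$. A matrix $\W$ is $\Kg\wr\Hg$-equivariant if and only if
\begin{equation}\label{eq:general}
\W_{p,p'}(q,q')=\A_{\bar q,\bar q'}(p,p')+\delta_{p,p'}\,\B_{\bar p}(q,q'),
\end{equation}
with an $\Hg$-equivariant $\A_{s,s'}$ for each pair of representatives $s,s'\in\Qs$, and a $\Kg$-equivariant $\B_r$ for each representative $r\in\Ps$. These matrices $\W$ form a space of dimension $n^2H+m(K-n^2)$.
\end{theorem}
\end{mdframed}

Both statements are proved in Appendix~\ref{app}.

\section*{Conclusion}
An equivariant matrix for a hierarchy already displays its building blocks. The outer map consists of the top-left entries of the blocks, and the inner map is what is left of a diagonal block once that entry is subtracted. Checking this needs only the definition of equivariance and one use of each transitivity hypothesis. The parameter count, which carries the original proof, becomes a consequence of the decomposition.

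\appendix
\section{Proofs for Intransitive Actions}\label{app}

\subsection{Proof of Claim~\ref{claim:sharp}}
\begin{proof}
In \eqref{eq:form}, every off-diagonal block is a multiple of $\J_Q$, and so is the difference of any two diagonal blocks.

If $\Kg$ is intransitive, let $\mathbf u\in\{0,1\}^Q$ be the indicator of one of its orbits. Then $\J_P\otimes\mathbf u\mathbf u^\top$ satisfies \eqref{eq:outer} and \eqref{eq:inner}. Since $P\ge2$, it has an off-diagonal block $\mathbf u\mathbf u^\top$, which contains both a zero and a one.

If $\Hg$ is intransitive, let $\mathbf v\in\{0,1\}^P$ be the indicator of one of its orbits. Then $\operatorname{diag}(\mathbf v)\otimes\I_Q$ satisfies \eqref{eq:outer} and \eqref{eq:inner}. Two of its diagonal blocks differ by $\I_Q$, which is not a multiple of $\J_Q$ since $Q\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}
\begin{proof}
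\emph{Equivariance.} The actions do not change orbit representatives. Hence \eqref{eq:general} satisfies \eqref{eq:outer} because $h$ preserves $\delta$ and each $\A_{s,s'}$. It satisfies \eqref{eq:inner} because $\B_{\bar p}$ appears only when $p=p'$, and then $k_p=k_{p'}$.

\medskip\noindent
\emph{Maximality.} Let $\W$ be equivariant, and put
\[
\A_{s,s'}(p,p'):=\W_{p,p'}(s,s'),\qquad
\D_{p,p'}(q,q'):=\W_{p,p'}(q,q')-\W_{p,p'}(\bar q,\bar q').
\]
If $p\neq p'$, choosing $k_pq=\bar q$ and $k_{p'}q'=\bar q'$ in \eqref{eq:inner} gives $\D_{p,p'}=0$. Choosing $hp=\bar p$ in \eqref{eq:outer} gives $\D_{p,p}=\D_{\bar p,\bar p}$. This is \eqref{eq:general} with $\B_r:=\D_{r,r}$. Each $\A_{s,s'}$ is equivariant by \eqref{eq:outer} at $(q,q')=(s,s')$. Each $\B_r$ is equivariant by \eqref{eq:inner} at $p=p'=r$, since $\overline{kq}=\bar q$.

\medskip\noindent
\emph{Dimension.} These matrices satisfy $\B_r(s,s')=0$ for all representatives $r,s,s'$. Under this condition, \eqref{eq:general} at $(q,q')=(s,s')$ determines $\A_{s,s'}$, and then at $p=p'=r$ it determines $\B_r$. The $n^2$ conditions on each $\B_r$ are independent, because every function of $(\bar q,\bar q')$ is a $\Kg$-equivariant matrix. So each of the $n^2$ matrices $\A_{s,s'}$ contributes $H$ dimensions, and each of the $m$ matrices $\B_r$ contributes $K-n^2$.
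\end{proof}

\end{document}
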